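# Exact Conditions for Strong Consistency of the Sample Distribution of a Signal in Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a deterministic function is sampled along a uniformly distributed sequence in i.i.d. noise, the sample distribution converges almost surely to a convolution. We study how much dependence this law tolerates. For jointly Gaussian noise with a common marginal, stationary or not, the law holds for every signal if and only if it holds for the zero signal and the covariance eigenvalues pass an explicit series test. The same test determines the sizes of the signal families on which the law is uniform. For stationary Gaussian noise the series test alone decides. In that case covariances that tend to zero, however slowly, suffice, whereas ergodicity does not. For stationary noise with an arbitrary marginal, we give a sufficient condition on the spectra of its level indicators, and show that it is the exact spectral condition for the underlying weighted strong law. Without joint Gaussianity, mixing does not suffice. We close with an application to signal registration.

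**Index Terms**

Sample distribution, strong law of large numbers, Gaussian noise, spectral measure, uniformly distributed sequences.

## I. Introduction

A histogram of noisy measurements reflects both the signal and the noise. To use it for inference one must know how the two combine.

Let $U\subset\mathbb R^m$ be a compact Jordan measurable set of positive volume, and let $\mu$ be normalized Lebesgue measure on $U$. A sequence $\{u_i\}\subset U$ is *uniformly distributed* (u.d.) if its empirical measures converge weakly to $\mu$. For a function $g$ on $U$ and a real sequence $a$, put
$$[Tg](t)=\mu\{g\le t\},\qquad [T_na](t)=\frac1n\#\{i\le n:a_i\le t\}.$$
For distribution functions, write $[G*F](t)=\int G(t-s)\,dF(s)$.

Kovalsky, Cohen and Francos [1] consider the observations
$$h_i=g(u_i)+\eta_i. \tag{1}$$
In their setting $g$ is Riemann integrable with Jordan measurable sub-level sets, and the $\eta_i$ are the values of an i.i.d. field at distinct u.d. points $u_i$. Assuming that the noise distribution $F$ has a density, their main theorem states that
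$$[T_nh](t)\to[Tg*F](t)\qquad\text{a.s.} \tag{2}$$

### A. Families of Signals

By a *noise* we mean any random sequence $\{\eta_i\}_{i\ge1}$ with a common marginal distribution function $F$. It may come from a spatial field, through $\eta_i=\eta(u_i)$, or from an instrument with memory. A *signal* is any deterministic real sequence $a$. The random part of the error in (2) is
$$\Delta_n(a)=\|T_n(a+\eta)-[T_na]*F\|_\infty .$$

In registration one compares many candidate signals, so we treat families from the outset. Let $B_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$, and let $L=\{L_k\}$ be positive integers. An *$L$-family* is a set of signals having at most $L_k$ different restrictions to each $B_k$.

*Definition 1:* A noise is *$L$-admissible* if, for every $L$-family $\mathcal S$,
$$\sup_{a\in\mathcal S}\Delta_n(a)\to0\qquad\text{a.s.}$$
It is *admissible* if this holds with $L_k\equiv1$, that is, for each single signal.

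Admissibility implies (2). When $F$ is continuous or the noise is stationary, it is also necessary for (2) to hold along all u.d. sequences (Proposition 1).

### B. Dependent Noise

Stationarity and ergodicity control the sample distribution of the noise alone. They do not prevent the noise from resembling a given signal on infinitely many long blocks.

> *We ask which dependent noises obey the convolution law for every signal, and for how many signals at once.*

Independent noise is admissible by the Glivenko–Cantelli theorem for non-identically distributed variables [2], and exponential bounds are available [3], [4]. For dependent noise, the closest results we know are two sufficient conditions. Lyons' strong law [5] applies when the covariances of level indicators at lag $n$ are bounded by $\rho(n)$, with $\sum\rho(n)/n<\infty$. Conze's ergodic theorem along sequences of positive lower density [6] applies to stationary systems with Lebesgue spectrum.

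Exact criteria are known for convergence *in mean square*: weak mixing in the stationary case [7], and vanishing average absolute correlation for the sample distribution of Gaussian variables [8]. Almost sure convergence is more delicate. For instance, the pointwise ergodic theorem can fail along Gowers uniform sets of density close to one [9].

Our main result, Theorem 1, is an exact almost sure criterion for Gaussian noise with a common marginal. Let $d_k(\delta)$ be the number of principal components needed to carry a fraction $\delta$ of the noise power on $B_k$. The noise is $L$-admissible if and only if its own sample distribution is strongly consistent and
$$\sum_kL_k\,e^{-\varepsilon d_k(\delta)}<\infty\qquad\text{for all }\varepsilon>0,\ 0<\delta<1. \tag{3}$$
The series resembles Prokhorov's criterion for independent summands [10], but here different blocks may be arbitrarily correlated.

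Section II reduces admissibility to a weighted strong law, and Section III collects facts on spectral measures. Section IV proves the Gaussian criterion, treats general stationary noise, and constructs a mixing counterexample. Section V returns to registration.

## II. The distribution transformation and weighted averages

Throughout, "stationary" means strictly stationary, and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. Functions act on sequences coordinatewise. Put
$$\langle x,y\rangle_k=2^{-k}\sum_{i\in B_k}x_iy_i,\qquad \|x\|_k^2=\langle1,|x|^2\rangle_k .$$

*Definition 2:* A random sequence $X$ has property $C(L)$ if
$$\max_{c\in\mathcal C_k}|\langle c,X\rangle_k|\to0\qquad\text{a.s.}$$
whenever the $\mathcal C_k\subset\mathbb C^{B_k}$ are deterministic sets of at most $L_k$ vectors with uniformly bounded entries.

*Remark 1:* The property is linear in $X$, and it extends to sets of size $O(L_k)$ by splitting them. If $X$ is uniformly bounded, binary expansion shows that it suffices to test $0$–$1$ vectors. Moreover, $X$ has $C(L)$ if for every $\delta>0$ some $Y$ with $C(L)$ satisfies
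$$E\limsup_k\,\langle1,|X-Y|\rangle_k\le\delta. \tag{4}$$
If $(X,Y)$ is stationary and integrable, Birkhoff's theorem shows that the left side of (4) equals $E|X_1-Y_1|$.

### A. Reduction to level indicators

A *half-line* is a set $(-\infty,s]$ or $(-\infty,s)$, or $\emptyset$, or $\mathbb R$. For a half-line $H$, let $X^H_i=1_H(\eta_i)-P(\eta_i\in H)$.

*Lemma 1:* A noise is $L$-admissible if and only if every $X^H$ has $C(L)$.

*Proof:* Suppose the noise is $L$-admissible. Let $H$ have endpoint $s$, and let the $\mathcal C_k$ consist of $0$–$1$ vectors. For $A>0$, consider the signals that agree on each $B_k$ with $A(1-c)$ for some $c\in\mathcal C_k$. They form an $L$-family, so
$$\max_{c\in\mathcal C_k}\left|\langle c,X^H\rangle_k+\langle1-c,X^{H-A}\rangle_k\right|\to0\qquad\text{a.s.}$$
Since $\Delta_n(0)\to0$, the modulus of the second term has upper limit at most $2F(s-A)$, uniformly in $c$. Let $A\to\infty$.

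For the converse, let $D_k$ be the supremum of
$$2^{-k}\Big|\sum_{i\in J}\big(1\{a_i+\eta_i\le t\}-F(t-a_i)\big)\Big|$$
over $a\in\mathcal S$, $t\in\mathbb R$ and initial segments $J$ of $B_k$. As $\Delta_n(a)\le n^{-1}\sum_{2^k\le n}2^kD_k$, it suffices to show that $D_k\to0$.

Fix a power of two $K$, and let $2^k\ge K$. We make three reductions, each costing at most $1/K$.

First, round $\#J$ to a multiple of $2^k/K$. Second, by monotonicity, keep only the values and left limits at the $l/K$-quantiles, $0<l<K$, of the distribution function $(\#J)^{-1}\sum_{i\in J}F(t-a_i)$. This leaves $O(L_k)$ sums of the form $2^{-k}\sum_{i\in J}X_i^{H_i}$, with deterministic half-lines $H_i$.

Third, let $\mathcal H$ consist of $\emptyset$, $\mathbb R$, and the open and closed half-lines ending at the $l/K$-quantiles of $F$. Each $H_i$ lies between two members $H_i^-,H_i^+$ of $\mathcal H$ whose probabilities differ by at most $1/K$. Thus
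$$X_i^{H_i^-}-1/K\le X_i^{H_i}\le X_i^{H_i^+}+1/K .$$
Grouping the indices according to the value of $H_i^\pm$ gives
$$D_k\le\frac3K+\sum_{H\in\mathcal H}\max_{c\in\mathcal C_k}|\langle c,X^H\rangle_k|$$
for a deterministic set $\mathcal C_k$ of $O(L_k)$ zero–one vectors. Let $k\to\infty$, and then $K\to\infty$. ■

### B. Uniformly distributed sampling

In part (ii) below, the noise sequence is held fixed while the sampling points vary.

*Proposition 1:* Let $g$ be Riemann integrable on $U$, and let $h$ be given by (1).

(i) If the noise is admissible and $\{u_i\}$ is u.d., then a.s. $T_nh\to Tg*F$ weakly. The convergence is uniform if $F$ is continuous. For arbitrary $F$, it holds at every $t$ if the sub-level sets of $g$ are Jordan measurable.

(ii) Suppose that $g$ is not a.e. constant, and that $F$ is continuous or the noise is stationary. If, for every u.d. sequence of distinct points, $T_nh\to Tg*F$ weakly a.s., then the noise is admissible.

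*Proof:* (i) Put $a_i=g(u_i)$. Since $g$ is a.e. continuous, $T_na\to Tg$ weakly, and so $[T_na]*F\to Tg*F$ weakly. Weak convergence to a continuous distribution function is uniform. In the Jordan measurable case $T_na\to Tg$ everywhere, and bounded convergence applies. In each case, combine this with $\Delta_n(a)\to0$.

(ii) Let $\psi$ be a positive multiple of $g-\int g\,d\mu$ with $|\psi|\le1$. Define
$$\gamma_0(\xi)=\int\mathbf e(\xi g)\,d\mu,\qquad\gamma_1(\xi)=\int\mathbf e(\xi g)\psi\,d\mu .$$
These functions are entire, with $\gamma_0(0)\ne0$ and $\gamma_1'(0)\neq0$. Hence their real zeros form a discrete set $Z$. Fix $\xi\notin Z$ and put $X_i=\mathbf e(\xi\eta_i)-E\,\mathbf e(\xi\eta_i)$.

Let $b_i\in[-1,1]$ have Cesàro limit zero. Draw the $u_i$ with laws $(1+b_i\psi)\mu$, independently of each other and of the noise. They are a.s. distinct and, by the strong law for bounded independent variables, u.d. The hypothesis, Fubini's theorem, and the same strong law applied conditionally on the noise give
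$$\frac1n\sum_{i\le n}\big(\gamma_0(\xi)+b_i\gamma_1(\xi)\big)X_i\to0\qquad\text{a.s.}$$
Taking first $b=0$, we conclude that $S_n=\sum_{i\le n}X_i$ and $\sum_{i\le n}b_iX_i$ are both a.s. $o(n)$.

Choose increasing $m_l$ with $P(\sup_{n\ge m_l}|S_n|/n>l^{-2})\le2^{-l}$. Put $\epsilon_n=1/l$ for $m_l\le n<m_{l+1}$, so that $S_n=o(n\epsilon_n)$ a.s. Set $n_1=m_1$ and $n_{j+1}=n_j+\lceil n_j\epsilon_{n_j}\rceil$. Then $n_{j+1}/n_j\to1$, and the averages of $X$ over the intervals $(n_j,n_{j+1}]$ tend to zero a.s.

Given $c_i\in[0,1]$, let $\bar c$ replace $c$ by its average on each of these intervals. Then $\sum_{i\le n}\bar c_iX_i=o(n)$, and $b=c-\bar c$ has Cesàro limit zero. Therefore $\sum_{i\le n}c_iX_i=o(n)$ a.s., and $X$ has $C(1)$.

By Fubini's theorem, the empirical characteristic functions of the noise a.s. converge at almost every $\xi$. Hence $T_n\eta\to F$ weakly a.s. Trigonometric polynomials with frequencies outside $Z$ are dense in $L^1(F)$, by uniqueness of Fourier transforms. For such a polynomial $p$,
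$$E\limsup_k\,\langle1,|1_H-p|(\eta)\rangle_k=\|1_H-p\|_{L^1(F)}.$$
This follows from weak convergence if $F$ is continuous, and from Birkhoff's theorem if the noise is stationary. Remark 1 and Lemma 1 finish the proof. ■

## III. Spectral measures on dyadic arcs

Let $\mathcal D_k$ be the partition of $\mathbb T=\mathbb R/\mathbb Z$ into the arcs $[l2^{-k},(l+1)2^{-k})$. The first lemma is a form of the large sieve, with Gallagher's proof [11].

*Lemma 2:* For a finite measure $\nu$ on $\mathbb T$ and $c\in\mathbb C^{B_k}$,
$$\int\Big|2^{-k}\sum_{i\in B_k}c_i\mathbf e(i\theta)\Big|^2d\nu(\theta)\le14\,\|c\|_k^2\max_{I\in\mathcal D_k}\nu(I).$$

*Proof:* Let $n=2^k$ and $p(\theta)=\sum_{0\le i<n}c_{n+i}\mathbf e(i\theta)$. On each arc, $\sup_I|p|^2\le n\int_I|p|^2+2\int_I|pp'|$. Summing, and using the Cauchy–Schwarz inequality and Parseval's identity, we get $\sum_I\sup_I|p|^2\le(1+4\pi)n\sum|c_i|^2$. ■

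The next lemma uses the Dirichlet pigeonhole argument familiar from the theory of thin sets [12].

*Lemma 3:* Let $\sigma$ be a probability measure with $\hat\sigma(n)\to0$, and fix $A$. The largest $\sigma$-measure of a union of at most $Ak$ arcs of $\mathcal D_k$ tends to zero.

*Proof:* It suffices to treat a union $S$ of $N=\lfloor k/9\rfloor$ arcs. Choose a point $\theta_l$ in each arc. Among the integers $j2^N$, $0\le j<16^N$, there is a set $J$ of size $2^N$ such that, for each $l$, the points $b\theta_l$, $b\in J$, lie in one arc of length $1/8$.

Since $b<2^{5N}$, for each $\theta\in S$ the points $b\theta$, $b\in J$, lie in an arc of length $1/4$. Hence $|2^{-N}\sum_{b\in J}\mathbf e(b\theta)|^2\ge1/2$ on $S$. Integration gives
$$\sigma(S)/2\le2^{-N}+\sup_{n\ge2^N}|\hat\sigma(n)|.\qquad ■$$

*Definition 3:* Let $\mathcal E_k$ be the collection of unions of at most $L_k$ arcs of $\mathcal D_k$. A finite measure $\sigma$ is *$L$-dispersed* if $\sigma(\limsup_kS_k)=0$ for every choice of $S_k\in\mathcal E_k$.

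The following converse to the Borel–Cantelli lemma uses the change-of-density method of Nikishin and Maurey [13], [14].

*Lemma 4:* If $\sigma$ is $L$-dispersed and $\delta>0$, there is a measurable $w:\mathbb T\to[0,1]$ such that
$$\int(1-w)\,d\sigma\le\delta,\qquad\sum_k\max_{S\in\mathcal E_k}\int_Sw\,d\sigma<\infty .$$

*Proof:* For a sequence $p=\{p_k\}$ of probability vectors on the $\mathcal E_k$, put $\Psi_p=\sum_k\sum_Sp_k(S)1_S$. Draw the $S_k$ independently with laws $p_k$. If $\Psi_p(\theta)=\infty$, then $\theta\in\limsup S_k$ a.s. By Fubini's theorem, $\Psi_p$ is therefore finite $\sigma$-a.e.

There is an $M$ such that $\sigma(\Psi_p>M)\le\delta$ for all $p$. Otherwise choose $p^{(j)}$ with $\sigma(\Psi_{p^{(j)}}>4^j)>\delta$. For $p=\sum_{j\ge1}2^{-j}p^{(j)}$, the function $\Psi_p$ would then be infinite on a set of measure at least $\delta$.

The set $W=\{w:0\le w\le1,\ \int(1-w)\,d\sigma\le\delta\}$ is convex and weakly compact in $L^2(\sigma)$. For each $p$, the function $w=1\{\Psi_p\le M\}$ lies in $W$ and satisfies $\int w\Psi_p\,d\sigma\le M\sigma(\mathbb T)$.

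For a separately continuous bilinear form on a product of compact convex sets, minimum and maximum may be interchanged [15]. Applying this to the terms $k\le K$ shows that
$$\Big\{w\in W:\sum_{k\le K}\max_{S\in\mathcal E_k}\int_Sw\,d\sigma\le M\sigma(\mathbb T)\Big\}$$
is non-empty. These sets are weakly closed and decrease with $K$, so they have a common point. ■

## IV. The additive model with dependent noise

### A. Gaussian noise

Let the $\eta_i$ be jointly Gaussian, normalized so that each has the standard normal distribution function $\Phi$. Let $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$ be the eigenvalues of the matrix $2^{-k}(E\eta_i\eta_j)_{i,j\in B_k}$. Their sum is one. Define
$$d_k(\delta)=\min\{d:\lambda_{k,1}+\dots+\lambda_{k,d}\ge\delta\}.$$
We use the Gaussian concentration inequality [16]: an $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2\exp(-x^2/2\ell^2)$.

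*Theorem 1:* A jointly Gaussian noise with standard marginals is $L$-admissible if and only if both of the following hold:

(a) $\|T_n\eta-\Phi\|_\infty\to0$ a.s.;

(b) $\sum_kL_ke^{-\varepsilon d_k(\delta)}<\infty$ for all $\varepsilon>0$ and $0<\delta<1$.

*Proof of sufficiency:* The leading principal components have small expected power, but their tail probabilities need not be summable. We therefore treat them as a signal, apply concentration to the remaining components, and use (a) to show that this signal is small.

Fix $\delta$ and write $d_k=d_k(\delta)$. On $B_k$, let $\eta'$ be the projection of $\eta$ onto the first $d_k-1$ eigenvectors, and let $\eta''=\eta-\eta'$. These two vectors are independent. The variances $v_i=E(\eta_i')^2$ satisfy $\langle1,v\rangle_k<\delta$. The covariance matrix of $\eta''$ has diagonal entries $1-v_i$ and norm $2^k\lambda_{k,d_k}\le2^k/d_k$.

Let $f$ be $1$-Lipschitz with $|f|\le1$, and put $\tilde f(y)=\int f(y+x)\,d\Phi(x)$. Let $c\in[0,1]^{B_k}$. Given $\eta'$, the variable $\langle c,f(\eta)\rangle_k$ is a $d_k^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its conditional mean differs from $\langle c,\tilde f(\eta')\rangle_k$ by at most $\langle1,1-\sqrt{1-v}\rangle_k\le\delta$. Hence
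$$P\big(|\langle c,f(\eta)-\tilde f(\eta')\rangle_k|>\delta+x\big)\le2e^{-x^2d_k/2}.$$
By (b) and the Borel–Cantelli lemma, for any sets $\mathcal C_k$ of at most $L_k$ such vectors,
$$\limsup_k\max_{c\in\mathcal C_k}|\langle c,f(\eta)-\tilde f(\eta')\rangle_k|\le\delta\qquad\text{a.s.} \tag{5}$$

Apply (5) with $c=1$ and $f_0(x)=e^{-x^2/2}$, for which $\tilde f_0(y)=2^{-1/2}e^{-y^2/4}$. By (a), $\langle1,f_0(\eta)\rangle_k\to2^{-1/2}$. It follows that
$$\limsup_k\,\big\langle1,1-e^{-(\eta')^2/4}\big\rangle_k\le\sqrt2\,\delta\qquad\text{a.s.} \tag{6}$$

For a general $f$ as above,
$$|\tilde f(y)-\tilde f(0)|^2\le\min(y^2,4)\le7(1-e^{-y^2/4}).$$
Thus (5), (6) and the Cauchy–Schwarz inequality give
$$\limsup_k\max_{c\in\mathcal C_k}|\langle c,f(\eta)-\tilde f(0)\rangle_k|\le\delta+\sqrt{10\delta}\qquad\text{a.s.}$$
Letting $\delta\to0$ and rescaling, we see that $f(\eta)-Ef(\eta_1)$ has $C(L)$ for every bounded Lipschitz $f$.

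Finally, approximate $1_H$ by Lipschitz functions with values in $[0,1]$ that agree with it outside a short interval. By (a) and Remark 1, $X^H$ has $C(L)$, and Lemma 1 applies.

*Proof of necessity:* Condition (a) is the case of the zero signal. Suppose that (b) fails for some $\varepsilon,\delta$, and write $d_k=d_k(\delta)$. We find bad weights by a random coding argument.

Let $\Pi_k$ be the projection onto the span $V_k$ of the first $d_k$ eigenvectors. The variable $R_k=\|\Pi_k\eta\|_k^2$ is a weighted sum of squares of independent standard normal variables. It satisfies $ER_k\ge\delta$ and $ER_k^2\le3(ER_k)^2$. By the Paley–Zygmund and Markov inequalities, the event
$$G_k=\{R_k\ge\delta/2,\ \langle1,\eta^4\rangle_k\le72\}$$
has probability at least $1/12-1/24=1/24$.

For each $k$, draw $L_k$ vectors $z$ uniformly from the $\|\cdot\|_k$-unit sphere of the complexification of $V_k$. All draws are independent of each other and of the noise. The squared modulus of one coordinate of a uniform unit vector in $\mathbb C^d$ is at least $s\in(0,1)$ with probability $(1-s)^{d-1}$.

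Take $s=1-e^{-\varepsilon}$ and $\gamma=\sqrt{s\delta/2}$. Given the noise, on $G_k$, some draw satisfies $|\langle z,\eta\rangle_k|\ge\gamma$ with probability at least
$$p_k=1-(1-e^{-\varepsilon d_k})^{L_k}\ge\tfrac12\min(1,L_ke^{-\varepsilon d_k}).$$
In particular, $\sum p_k=\infty$.

The series $\sum p_k1_{G_k}$ diverges with positive probability. Otherwise it would be bounded on an event $A$ with $P(A)\ge47/48$, whereas its integral over $A$ is at least $\sum p_k/48=\infty$.

Apply the second Borel–Cantelli lemma conditionally on the noise, and then Fubini's theorem. We can fix the draws so that, with positive probability, there are infinitely many $k$ for which $G_k$ occurs and one of the $L_k$ vectors satisfies $|\langle z,\eta\rangle_k|\ge\gamma$.

It remains to truncate. Put $c=z\,1\{|z|\le M\}$ and $f(x)=\max(-M,\min(x,M))$. On $G_k$, Hölder's inequality gives
$$|\langle z-c,\eta\rangle_k|\le(M^{-2/3})^{3/4}\,72^{1/4}\le3M^{-1/2}$$
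and
$$|\langle c,\eta-f(\eta)\rangle_k|\le\|\eta-f(\eta)\|_k\le9/M .$$
For large fixed $M$, the centered sequence $f(\eta)$ therefore fails $C(L)$. But it is a uniform limit of linear combinations of the $X^H$. By Remark 1 and Lemma 1, the noise is not $L$-admissible. ■

*Remark 2:* By Lemma 1, applying a strictly increasing function to the noise does not affect $L$-admissibility. Theorem 1 thus also decides the question for all such transforms of Gaussian noise, including heavy-tailed ones.

*Corollary 1:* Consider stationary Gaussian noise with standard marginals and covariance $r(n)=E\eta_1\eta_{1+n}$.

(i) The noise is $L$-admissible if and only if (3) holds.

(ii) If $r(n)\to0$, then the noise is $L$-admissible whenever $\log L_k=O(k)$. In particular, it is admissible.

(iii) If $\log L_k$ is not $O(k)$, then some such noise with $r(n)\to0$ is not $L$-admissible.

*Proof:* Let $\sigma$ be the spectral measure.

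(i) An atom of mass $\alpha$ forces $\lambda_{k,1}\ge\alpha$ for all $k$, as one sees by testing on the corresponding exponential. So (3) implies that $\sigma$ has no atoms. A stationary Gaussian sequence with atomless spectral measure is ergodic [17], which gives (a).

(ii) Fix positive integers $A,A'$, and let $S$ be the union of the $A'k$ heaviest arcs of $\mathcal D_k$. Every other arc has mass at most $1/(A'k)$. Split the normalized covariance matrix into the non-negative parts arising from $S$ and from its complement. The first has trace $\sigma(S)$. The second has norm at most $14/(A'k)$, by Lemma 2. Hence
$$\sum_{l\le Ak}\lambda_{k,l}\le\sigma(S)+14A/A'.$$
Apply Lemma 3 and then let $A'\to\infty$. The left side tends to zero for each $A$, so $d_k(\delta)/k\to\infty$. This gives (3).

(iii) The real positive definite sequences with $r(0)=1$ and $r(n)\to0$ form a complete metric space in the supremum norm. Put $K_k=\lceil\log L_k\rceil$. Let $O_l$ be the open subset on which $\sum_{j\le2K_k}\lambda_{k,j}>1/2$ for some $k\ge l$. We show that $O_l$ is dense.

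Given $r$, draw $\theta_1,\dots,\theta_{K_k}$ independently from $\sigma$, and put
$$r_0(n)=\frac1{K_k}\sum_j\cos2\pi n\theta_j,\qquad r_1(n)=(1-|n|4^{-k})_+\,r_0(n).$$
By Hoeffding's inequality, $\max_{1\le n\le4^k}|r_0(n)-r(n)|$ exceeds $x$ with probability at most $2\cdot4^ke^{-K_kx^2/2}$. Choose $k$ along a subsequence with $K_k/k\to\infty$. Since $r(n)\to0$, we can make the positive definite sequence $r_1$ arbitrarily close to $r$.

On $B_k$, the normalized matrix of $r_0$ has trace one and rank at most $2K_k$. That of $r_1$ differs from it by at most $2^{-k}$ in Frobenius norm. So the largest $2K_k$ eigenvalues for $r_1$ sum to at least $1-2^{-k/2}$, and $r_1\in O_l$ for large $k$.

By Baire's theorem some $r$ lies in every $O_l$. For this $r$, $L_ke^{-d_k(1/2)/2}\ge e^{-1}$ infinitely often, and (3) fails. ■

*Example 1:* The criterion gives a threshold among ergodic noises. Let $m_1\ge2$ and $m_{j+1}\ge m_j+2$ be integers, and consider the stationary Gaussian noise with
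$$r(n)=\prod_j\cos(2\pi n2^{-m_j}).$$
Its spectral measure is the atomless law of $\sum\pm2^{-m_j}$, with independent fair signs. This noise is admissible if and only if $\log m_j=o(2^j)$.

Indeed, the measure consists of $2^j$ equally weighted clusters of radius at most $2^{1-m_{j+1}}$, centered at distinct odd multiples of $2^{-m_j}$. For $k\ge m_j$, an arc of $\mathcal D_k$ meets at most two clusters. Lemma 2 then gives $d_k(\delta)\ge\delta2^j/28$, which proves sufficiency.

For $k\le m_{j+1}-5$, replacing $\theta$ by its cluster center changes $\mathbf e(i\theta)$, $0\le i<2^k$, by less than $1/2$. The span of these $2^j$ exponentials therefore carries at least $3/4$ of the trace, and $d_k(1/2)\le2^j$. The series in (3) with $\delta=1/2$ is then at least $(m_{j+1}-5)e^{-\varepsilon2^j}$ for every $j$, which proves necessity.

*Remark 3:* Without stationarity, (a) cannot be dropped. For $i\in B_k$, take $\eta_i=s_k\zeta_k+(1-s_k^2)^{1/2}\xi_i$, where all $\zeta_k,\xi_i$ are independent standard normal variables and $s_k^2=1/\log(k+3)$. Then $d_k(\delta)\ge\delta2^{k-1}$ eventually, so (b) holds with $L_k\equiv1$. However, $s_k\zeta_k>1$ infinitely often a.s., so (a) fails.

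### B. Stationary noise with an arbitrary marginal

Outside the Gaussian class, the spectrum no longer determines the process. The next theorem identifies exactly which spectra guarantee the weighted strong law.

*Theorem 2:* Let $\sigma$ be a finite symmetric measure on $\mathbb T$. Every bounded, centered, real stationary sequence with spectral measure $\sigma$ has $C(L)$ if and only if $\sigma$ is $L$-dispersed. Consequently:

(i) A stationary noise is $L$-admissible if, for each $s$, the spectral measure of $1\{\eta_i\le s\}-F(s)$ is $L$-dispersed.

(ii) If $\sigma$ is not $L$-dispersed, some bounded stationary noise with spectral measure $\sigma$ is not $L$-admissible.

*Proof:* Suppose $\sigma$ is $L$-dispersed. Extend $X$ to a two-sided stationary sequence, with spectral representation $X_i=\int\mathbf e(i\theta)\,dZ(\theta)$. Take $w$ from Lemma 4 and put $Y_i=\int\mathbf e(i\theta)w(\theta)\,dZ(\theta)$. As $Y$ is an $L^2$ limit of finite filters of $X$, the pair $(X,Y)$ is stationary. Also $E|X_1-Y_1|^2\le\delta$.

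The spectral measure of $Y$ is $\nu=w^2\sigma$. Let $S_k$ be the union of the $\min(L_k,2^k)$ arcs of $\mathcal D_k$ of largest $\nu$-measure. Then $\sum\nu(S_k)<\infty$, and each remaining arc has mass at most $\nu(S_k)/L_k$.

Write $Y=Y'+Y''$, where $Y'$ has frequencies in $S_k$ and $Y''$ has frequencies outside it. For weights bounded by one, Lemma 2 gives
$$E\max_{c\in\mathcal C_k}|\langle c,Y\rangle_k|^2\le2E\|Y'\|_k^2+2\sum_{c\in\mathcal C_k}E|\langle c,Y''\rangle_k|^2\le30\,\nu(S_k).$$
This is summable, so $Y$ has $C(L)$. By Remark 1, so does $X$. Statement (i) follows from Lemma 1, with open half-lines handled by Remark 1.

Conversely, suppose that $\sigma(\limsup S_k)>0$ for some $S_k\in\mathcal E_k$. By scaling, assume $\sigma(\mathbb T)=1$. Let $\Theta$ have law $\sigma$, let $V$ be independent and uniform on $\mathbb T$, and put
$$X_i=\sqrt2\cos2\pi(i\Theta+V).$$
This sequence is stationary, with spectral measure $\sigma$. If $\sigma$ has an atom at $0$ or $1/2$, the weights $1$ or $(-1)^i$ violate $C(L)$.

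Otherwise use the weights $c_i=\mathbf e(-i\theta)$, where $\theta$ runs over the midpoints of the arcs of $S_k$. When $\Theta\in S_k$, one of them has $|\Theta-\theta|\le2^{-k-1}$, and the block average of $\mathbf e(i(\Theta-\theta))$ has modulus at least $2/\pi$. Along these $k$, the block average of $\mathbf e(-i(\Theta+\theta))$ tends to zero, because $\Theta+\theta\to2\Theta\ne0$. So $C(L)$ fails.

Taking $\eta=X$ proves (ii), since a bounded centered noise is a uniform limit of linear combinations of its $X^H$. ■

*Remark 4:* Let $L_k\equiv1$. Absolutely continuous measures are dispersed, which recovers Conze's condition. Together with Proposition 1, this also recovers (2) for i.i.d. noise, without a density.

The Fejér kernel gives $\sigma(I)\le C2^{-k}\sum_{|n|<2^k}|\hat\sigma(n)|$ for $I\in\mathcal D_k$. Hence the stationary case of Lyons' condition is included as well.

The sets $\limsup S_k$ have Hausdorff dimension zero, so every measure that vanishes on sets of dimension zero is dispersed. The middle-thirds Cantor measure is an example. It is singular and its Fourier coefficients do not tend to zero, so neither earlier condition covers it.

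### C. Mixing does not suffice

Joint Gaussianity is essential in Corollary 1(ii). Here a stationary sequence is *mixing* if any event and the $n$th shift of any other event become independent as $n\to\infty$.

*Proposition 2:* There is a stationary mixing noise with standard normal marginals that is not admissible.

*Proof:* Given a stationary law $\mathsf P$ on $\{\pm1\}^{\mathbb Z}$, define a stationary law $\mathsf P^{q,M}$ as follows. Cut $\mathbb Z$ into segments of length $qM$, with a uniform random offset. Fill each segment, independently, with $M$ repetitions of one word of length $q$ drawn from $\mathsf P$. One-site marginals are preserved. Conditioning on the offset gives three facts, with distances measured in total variation.

1. On $n$ consecutive sites, the law is within $n/q$ of $\mathsf P$.
2. On $n$ consecutive sites, the sequence is $q$-periodic with probability at least $1-n/(qM)$.
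3. If $n\ge qM+\ell$, the joint law on $[1,\ell]$ and $[n+1,n+\ell]$ is within $2\ell/q$ of the product of the corresponding $\mathsf P$-marginals.

We construct laws $\mathsf P_s$ together with a deterministic sign sequence $c$. Let $\mathsf P_0$ be the law of independent fair signs, and let $n_1=2$. At stage $s\ge1$, put $n_{s,0}=n_s$, and for $j=1,\dots,2^s$ proceed as follows.

Set $q_j=2^sn_{s,j-1}$. Take the $2^{q_j}$ consecutive blocks $B_k$ beginning at the site $n_{s,j-1}$. Define $c$ on them to agree with the $2^{q_j}$ different $q_j$-periodic sign sequences, one per block. Let $N$ be the last site used, put $M_j=2^sN$, and choose a power of two $n_{s,j}\ge q_jM_j+2s$.

At the end of the stage, put
$$n_{s+1}=n_{s,2^s},\qquad\mathsf P_s=2^{-s}\sum_j\mathsf P_{s-1}^{q_j,M_j}.$$
Set $c=1$ on sites that are never used.

By fact 1, $\mathsf P_s$ and $\mathsf P_{s-1}$ are within $2^{-s}$ on $[1,n_s]$. So they converge to a stationary law $\mathsf P$, which is within $2^{-s}$ of $\mathsf P_s$ on $[1,n_{s+1}]$. Let $X$ have law $\mathsf P$. By fact 2, with probability at least $1-2^{1-s}$, $X$ equals $c$ on some block used at stage $s$. Hence a.s. $\langle c,X\rangle_k=1$ infinitely often.

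To prove mixing, fix $\ell$. Let $\beta_s(n)$ be the distance, under $\mathsf P_s$, between the joint law on $[1,\ell]$ and $[n+1,n+\ell]$ and the product of its two marginals. Let $s\ge\ell$. Fact 1 applies to component $j$ if $n+\ell\le n_{s,j-1}$, and fact 3 applies if $n+\ell>n_{s,j}$. In either case the error is at most $2^{1-s}$. At most one component, of weight $2^{-s}$, falls under neither case. The product of the marginals changes by at most $2^{1-s}$. Therefore
$$\beta_s(n)\le\beta_{s-1}(n)\,1\{n<n_{s+1}\}+5\cdot2^{-s}.$$
For $n\ge n_{s+1}$, the corresponding distance under $\mathsf P$ is thus at most $10\cdot2^{-s}$. So $X$ is mixing.

Finally, put $\eta_i=X_i|\xi_i|$, where the $\xi_i$ are i.i.d. standard normal variables independent of $X$. This noise is mixing and has standard normal marginals. The sequence $1\{\eta_i\le0\}-1/2=-X_i/2$ fails $C(1)$, and Lemma 1 applies. ■

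## V. An application to signal registration

The registration model of [1] involves a template $s$, an invertible affine map $\mathcal A$, and an amplitude map $Q$. We take $Q$ to be an increasing homeomorphism of $\mathbb R$ with $Q(0)=0$. The observations are
$$o_i=a_i^{\mathcal A}+\eta_i,\qquad a_i^{\mathcal A}=Q(s(\mathcal Au_i)).$$

*Corollary 2:* (i) Let $s$ be Riemann integrable, with compact Jordan measurable support of positive volume, and compute $Ts$ on that support. Let $\{u_i\}$ be u.d. in the support of $s\circ\mathcal A$. If the noise is admissible and $F$ is continuous, then
$$\|T_no-([Ts]\circ Q^{-1})*F\|_\infty\to0\qquad\text{a.s.}$$

(ii) Let $s$ be a finite linear combination of indicators of polytopes. Fix $Q$ and any sequence $\{u_i\}$. If the noise is stationary Gaussian with standard marginals and $r(n)\to0$, then
$$\sup_{\mathcal A}\Delta_n(a^{\mathcal A})\to0\qquad\text{a.s.}$$

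*Proof:* A change of variables gives $T(Q\circ s\circ\mathcal A)=[Ts]\circ Q^{-1}$, as in [1, Lemma 1]. Part (i) now follows from Proposition 1.

For (ii), the restriction of $a^{\mathcal A}$ to $B_k$ is determined by the signs of $O(2^k)$ affine functions of the $m(m+1)$ parameters of $\mathcal A$. An arrangement of $N$ hyperplanes in $\mathbb R^p$ has $O(N^p)$ faces. These signals therefore form an $L$-family with $\log L_k=O(k)$, and Corollary 1(ii) applies. ■

In particular, the reduction in [1] of amplitude estimation to deconvolution remains valid for every stationary Gaussian noise whose covariance tends to zero, with no condition on the rate.
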